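\documentclass[11pt,a4paper]{article}
\usepackage[textwidth=6.6in,textheight=24cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\ppn}{\par\vskip 6pt\noindent}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{A short proof of the risk bound for shape-preserving\\ wavelet-based density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Aya Moreno, Geenens and Penev estimate the square root of a multivariate density by a wavelet series whose coefficients are built from nearest-neighbour balls, and bound its $L_2$-risk uniformly over Sobolev classes. This paper gives a short, non-asymptotic proof which imports no result on nearest neighbours. The bias comes from an exact identity, and the variance from the negative correlation between the counts in two disjoint balls. As originally stated the bound is false, because the density jumps at the boundary of its support. We prove it, with a smaller right-hand side, outside a belt of width of order $2^{-J}$ around that boundary, where $J$ is the resolution level. On the whole space we prove it with an additional term $2^{-J}$, which in general cannot be improved.
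\end{abstract}

\section{Introduction}\label{sec:intro}

Wavelet series are a standard device for estimating a probability density $f$ on $\R^d$ \citep{Hardle98}, but a truncated series may take negative values. One remedy is to expand $g=\sqrt f$ instead, and to square the result \citep{Pinheiro97,Penev97}. On the line, \citet{Penev97} estimated the coefficients of $g$ from spacings. \citet{AGP}, hereafter AGP, did so in any dimension from the volumes of $k$th-nearest-neighbour balls, and data-driven tuning was added in \citet{AGP22}.

\ppn The main result of AGP is their Theorem 4.1 (we refer throughout to the arXiv version). It concerns densities which are bounded away from $0$ and $\infty$ on a convex compact support $C$ and lie in the ball $B^{m,2}(L)$ of the Sobolev space $W^{m,2}(C)$. For the estimator $\hat g_J$ at resolution $J$, and for large sample sizes $n$, it asserts that
\begin{equation}\label{eqn:AGP}
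\sup_{f\in B^{m,2}(L)}\E\|\hat g_J-\sqrt f\|_2^2\le \kappa_1 2^{-2Jm}+\kappa_2n^{-2/d}+\kappa_3\,\frac{k^3}{n}\left(\frac{\Gamma(k)}{\Gamma(k+1/2)}\right)^2 2^{dJ}.
\end{equation}
Their Theorem 4.2 deduces a rate for $\hat g_J^2$ as an estimator of $f$.

\ppn Inequality (\ref{eqn:AGP}) needs a correction before it can be proved. Take $d=m=k=1$, the Haar wavelet, and $f$ uniform on $[0,1/3]$. The estimate $\hat g_J$ is constant on the dyadic cell of length $2^{-J-1}$ containing $1/3$, whereas $\sqrt f$ equals $\sqrt3$ on one or two thirds of that cell and $0$ on the rest. Hence $\|\hat g_J-\sqrt f\|_2^2\ge 2^{-J}/3$ for every sample. For $2^J\asymp n^{1/3}$ this has order $n^{-1/3}$, while (\ref{eqn:AGP}) claims $n^{-2/3}$. The cause is that an approximation theorem for $W^{m,2}(\R^d)$ is applied to a function which jumps across $\partial C$. We therefore prove (\ref{eqn:AGP}) with a belt of width of order $2^{-J}$ around $\partial C$ removed from the integral, and we show that the belt costs an extra $2^{-J}$.

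\ppn AGP obtain the bias from a long asymptotic expansion of the moments of nearest-neighbour distances, built on lemmas of \citet{Evans02}. For the variance they call on a general inequality for nearest-neighbour statistics \citep[Lemma 4.6]{Evans08}. The closest other work is on entropy and related functionals \citep{Biau15,Singh16,Jiao18}. There the bias is analysed through the Beta law of the probability content of a ball and the average of $f$ over that ball. We borrow this idea; \citet{Jiao18} also combine it with maximal functions. The variance is usually bounded by the Efron--Stein inequality, together with a geometric lemma limiting the number of points that can share a neighbour. Alternatively, the covariances are expanded, with disjoint and intersecting balls treated separately \citep{Sricharan10,Berrett19}.

\ppn The argument given here needs no asymptotic expansion, no Efron--Stein inequality and no such geometric lemma. We keep the distinction between disjoint and intersecting balls, but fix the radius first. An upper bound on the covariance then follows from the negative dependence of multinomial counts \citep{Mallows68}, which takes one line to prove in the case required. Section \ref{sec:def} explains the idea and recalls the estimator. Sections \ref{sec:coeff} and \ref{sec:gJ} state the results for the coefficients and for the function estimators, and Section \ref{sec:ccl} concludes. The proofs are in the Appendix.

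\section{Definition of the estimator}\label{sec:def}

\subsection{Motivation}

Let $X_1,\ldots,X_n$ be a sample from a distribution $F$ with density $f=g^2$, and let $1\le k<n$. Write $B_x(r)$ for the closed ball with centre $x$ and radius $r$, and $c_0r^d$ for its volume. Let $R_i$ be the distance from $X_i$ to its $k$th nearest neighbour among the other observations, and put
\[
V_i=c_0R_i^d,\qquad \eps=\frac kn,\qquad T_i=\sqrt{V_i/\eps},\qquad \gamma_k=\frac{\sqrt k\,\Gamma(k)}{\Gamma(k+1/2)}.
\]
The log-convexity of $\Gamma$ gives
\begin{equation}\label{eqn:gamma}
1\le\gamma_k^2\le 1+\frac1{2k}.
\end{equation}
AGP estimate $\int\phi g$ by
\[
S_n(\phi)=\frac{\Gamma(k)}{\Gamma(k+1/2)}\frac1{\sqrt n}\sum_{i=1}^n\phi(X_i)\sqrt{V_i}=\frac{\gamma_k}{n}\sum_{i=1}^n\phi(X_i)T_i.
\]

\ppn We abbreviate $R_1,V_1,T_1$ to $R,V,T$, and write $\E_x$ and $\P_x$ for conditioning on $X_1=x$. Let $W=F(B_{X_1}(R))$, so that $\bar f=W/V$ is the average of $f$ over the nearest-neighbour ball. The proof rests on two identities:
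\begin{equation}\label{eqn:two}
T\sqrt{\bar f}=\sqrt{W/\eps}
\qquad\text{and}\qquad
S_n(\phi)=\gamma_k\int_0^\infty Z_t\diff t,\quad\text{where } Z_t=\frac1n\sum_{i=1}^n\phi(X_i)\one\{T_i>t\}.
\end{equation}
The first gives the mean, because the law of $W$ does not depend on $f$. The second gives the variance, because $Z_t$ involves balls of a single, non-random radius. It is a weighted count of the vertices of degree less than $k$ in a random geometric graph \citep{Penrose03}.

\subsection{Definition}

Let $\varphi$ be the father wavelet of an orthonormal multiresolution analysis of $L_2(\R^d)$. Set
\[
\varphi_{j,z}(x)=2^{dj/2}\varphi(2^jx-z),\qquad K_j(x,y)=\sum_{z\in\Z^d}\varphi_{j,z}(x)\varphi_{j,z}(y),\qquad K_ju(x)=\int K_j(x,y)u(y)\diff y.
\]
For $J\ge0$, the estimator of AGP is
\[
\hat g_J(x)=\sum_{z\in\Z^d}S_n(\varphi_{J+1,z})\,\varphi_{J+1,z}(x)=S_n\big(K_{J+1}(x,\cdot)\big).
\]

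\section{Properties of the estimators of the wavelet coefficients}\label{sec:coeff}

No smoothness is needed in this section.

\begin{assumption}\label{ass:f}
The $X_i$ are independent with common density $f$. There are a convex compact set $C\subset\R^d$ and constants $0<a_1\le a_2<\infty$ such that $a_1\le f\le a_2$ on $C$ and $f=0$ elsewhere.
\end{assumption}

\noindent We write $A\lesssim B$ if $A\le\kappa B$ for a constant $\kappa$ depending only on $d,C,a_1,a_2$ and, from Section \ref{sec:gJ} on, on $m,L,\varphi$. All bounds are thus uniform in $f$, $n$, $k$ and $J$.

\begin{proposition}\label{prop:coef}
Under Assumption \ref{ass:f}, let $b(x)=\gamma_kf(x)\E_xT$ on $C$ and $b=0$ elsewhere. For all $\phi\in L_2(\R^d)$:
\begin{itemize}
\item[(i)] $\E S_n(\phi)=\int\phi b$, where $0\le b\lesssim1$ and $|b(x)-g(x)|\lesssim n^{-1}+\E_x\big(T\,|f(x)-\bar f|\big)$ for $x\in C$;
\item[(ii)] $\var S_n(\phi)\lesssim \eps\,\|\phi\|_2^2$.
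\end{itemize}
\end{proposition}
\begin{proof} Given in the Appendix. \end{proof}

\noindent In particular, every estimated wavelet coefficient has variance $O(k/n)$. The corresponding bound in AGP has order $k^2/n$.

\section{Properties of the estimators of $\sqrt f$ and $f$}\label{sec:gJ}

\subsection{Pointwise bounds}

Fix an integer $m\ge1$, and let $\|u\|_{m,2}=\sum_{|\alpha|\le m}\|D^\alpha u\|_{L_2(C)}$, with weak derivatives taken in the interior of $C$.

\begin{assumption}\label{ass:smooth}
The density belongs to $B^{m,2}(L)$, that is, $\|f\|_{m,2}\le L$. The function $\varphi$ is bounded and compactly supported, and $\int(y-x)^\nu K_0(x,y)\diff y=\one\{\nu=0\}$ for all $x$ and all multi-indices $\nu$ with $|\nu|\le m-1$.
\end{assumption}

\noindent Assumptions \ref{ass:f} and \ref{ass:smooth} are contained in those of AGP, who also require $f$ to have a bounded gradient. Put
\[
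h=2^{-J-1}\operatorname{diam}(\operatorname{supp}\varphi),\qquad \rho(x)=\operatorname{dist}(x,\partial C),\qquad \Omega_J=\{x\in\R^d:\rho(x)>2h\}.
\]
Then $h\asymp2^{-J}\le1$. Since only boundedly many translates of $\varphi$ overlap,
\begin{equation}\label{eqn:K}
|K_{J+1}(x,y)|\lesssim h^{-d}\,\one\{\|x-y\|\le h\}.
\end{equation}

\begin{proposition}\label{prop:point}
Under Assumptions \ref{ass:f} and \ref{ass:smooth}, and with $s=\min(m,2)$:
\begin{itemize}
\item[(i)] $|\E\hat g_J(x)|\lesssim1$ and $\var\hat g_J(x)\lesssim\eps/h^d$ for all $x\in\R^d$;
\item[(ii)] there is a function $M$ with $\|M\|_2\lesssim1$ such that, for almost all $x\in C\cap\Omega_J$,
\[
|\E\hat g_J(x)-g(x)|\lesssim(h^m+\eps^{s/d})M(x)+(\eps/h^d)^{1/2}.
\]
\end{itemize}
\end{proposition}
\begin{proof} Given in the Appendix. \end{proof}

\subsection{Uniform $L_2$-bounds}

Integrating these estimates gives the main result.

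\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:f} and \ref{ass:smooth}, for all $1\le k<n$ and $J\ge0$, uniformly in $f$,
\begin{align}
\E\|\hat g_J-\sqrt f\|_{L_2(\Omega_J)}^2&\lesssim 2^{-2Jm}+\left(\frac kn\right)^{4/d}+\frac{k\,2^{dJ}}n,\label{eqn:inner}\\
\E\|\hat g_J-\sqrt f\|_{L_2(\R^d)}^2&\lesssim 2^{-J}+\frac{k\,2^{dJ}}n.\label{eqn:global}
\end{align}
In particular, (\ref{eqn:AGP}) holds for the norm of $L_2(\Omega_J)$. It holds for the norm of $L_2(\R^d)$ once a multiple of $2^{-J}$ is added to its right-hand side.
\end{theorem}
\begin{proof} Given in the Appendix. \end{proof}

\noindent To pass from $\sqrt f$ to $f$, AGP bound the $L_2$-norm of a product by the product of the $L_2$-norms, which is not valid. We show instead that $\hat g_J(x)$ is bounded with overwhelming probability.

\begin{theorem}\label{thm:f}
Under Assumptions \ref{ass:f} and \ref{ass:smooth}, let $k=1$ and $2^J\asymp n^{1/(2m+d)}$. Then, uniformly in $f$,
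\[
\E\|\hat g_J^2-f\|_{L_2(\Omega_J)}^2=O\big(n^{-\frac{2m}{2m+d}}+n^{-4/d}\big),\qquad
\E\|\hat g_J^2-f\|_{L_2(\R^d)}^2=O\big(n^{-\frac1{2m+d}}\big).
\]
\end{theorem}
\begin{proof} Given in the Appendix. \end{proof}

\noindent On $\Omega_J$ the classical rate $n^{-2m/(2m+d)}$ is thus attained whenever $d(m-2)\le4m$. This covers every $d$ if $m\le2$ and every $m$ if $d\le4$, and it contains the range $d(m-1)\le 2m$ given by AGP.

\subsection{Boundary effects}

This subsection is not used in the proofs of the theorems. It examines how much of (\ref{eqn:AGP}) survives if the belt is kept in the integral and no term is added.

\begin{proposition}\label{prop:proj}
Under Assumptions \ref{ass:f} and \ref{ass:smooth},
\begin{equation}\label{eqn:proj}
\E\|\hat g_J-K_{J+1}g\|_{L_2(\R^d)}^2\lesssim 2^J(k/n)^{2/d}+k\,2^{dJ}/n.
\end{equation}
Suppose moreover that the estimate $\|K_{J+1}g-g\|_2\lesssim2^{-Jm}$ used by AGP does hold. Then (\ref{eqn:AGP}) holds on $\R^d$ if $d\le2$, and also if $m=1$ and $d\le4$.
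\end{proposition}

\begin{proposition}\label{prop:false}
Let $k=1$ and $2^J\asymp n^{1/(d+2)}$, so that the right-hand side of (\ref{eqn:AGP}) is $O(h^2)$. For large $n$:
\begin{itemize}
\item[(i)] if $\varphi$ is continuous and compactly supported, then $\|\hat g_J-g\|_2^2\ge\|K_{J+1}g-g\|_2^2\gtrsim h$ for every $f$ satisfying Assumption \ref{ass:f};
\item[(ii)] for the Haar wavelet and $f$ uniform on $C=[0,1/3]$, both $\E\|\hat g_J-g\|^2_{L_2(C)}$ and $\E\|\hat g_J^2-f\|^2_{L_2(C)}$ are at least of order $h$;
\item[(iii)] for the Haar wavelet and $f$ uniform on $C=[0,1]^d$, $\E\|\hat g_J-g\|_{L_2(C)}^2$ is at least of order $h^{1+4/d}$.
\end{itemize}
\end{proposition}
\begin{proof} Both propositions are proved in the Appendix. \end{proof}

\noindent By $(i)$, the term $2^{-J}$ in (\ref{eqn:global}) is sharp for every continuous wavelet and every admissible density. By $(ii)$, reading the norm as that of $L_2(C)$ rescues neither theorem of AGP. By $(iii)$, inequality (\ref{eqn:AGP}) can fail for $d\ge5$ even when $K_{J+1}g=g$.

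\section{Conclusions and future work}\label{sec:ccl}

The risk of the shape-preserving estimator of $\sqrt f$ is controlled by two elementary facts: the probability content of a nearest-neighbour ball has a Beta law, and disjoint balls compete for the same observations. These yield the bound of AGP away from the boundary, with a better dependence on $k$ and $n$. At the boundary, Proposition \ref{prop:false} exhibits two separate obstacles, namely wavelets which straddle $\partial C$ and balls which protrude from $C$. When $C$ is known, it would be natural to use a basis adapted to $C$ and to replace $V_i$ by the volume of $B_{X_i}(R_i)\cap C$. That modified estimator is not studied here.

\appendix
\section{Appendix}

\subsection*{Preliminaries}

Let $A_ru(x)$ be the average of $u$ over $B_x(r)$, and note that $\|A_ru\|_2\le\|u\|_2$. We use three classical facts.

\ppn\textbf{F1} (Chebyshev). If $Z$ is a real random variable, $u$ is non-decreasing and $v$ is non-increasing, both bounded, then $\E(u(Z)v(Z))\le\E u(Z)\,\E v(Z)$.

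\ppn\textbf{F2} (Hardy--Littlewood; \citealp[Chapter I]{Stein70}). $\|\sup_{r>0}A_r|u|\|_2\lesssim\|u\|_2$.

\ppn\textbf{F3} (composition; \citealp{Moser66}). Under Assumptions \ref{ass:f} and \ref{ass:smooth}, $\|g\|_{m,2}\lesssim1$. AGP need this fact too, and we recall why it holds. For $1\le|\alpha|\le m$, $D^\alpha g$ is a linear combination of products $f^{1/2-l}D^{\beta_1}f\cdots D^{\beta_l}f$ with $\sum_i\beta_i=\alpha$. On a bounded convex domain, the Gagliardo--Nirenberg inequality reads $\|D^\beta f\|_{2m/|\beta|}\lesssim\|f\|_\infty^{1-|\beta|/m}\|f\|_{m,2}^{|\beta|/m}$ for $1\le|\beta|\le m$ (\citealp{Nirenberg59}, with the extension operator of \citealp[Chapter VI]{Stein70}). By H\"older's inequality, each product is bounded in $L_{2m/|\alpha|}(C)$, hence in $L_2(C)$.

\begin{lemma}\label{lem:beta}
Under Assumption \ref{ass:f}, for $x\in C$ and $0\le p\le2d$,
\[
\gamma_k\E_x\big(T\sqrt{\bar f}\big)=\gamma_n,\qquad \E_xT^6\lesssim1,\qquad \E_x(TR^p)\lesssim\eps^{p/d}.
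\]
\end{lemma}

\begin{proof}
The map $r\mapsto F(B_x(r))$ is the continuous distribution function of $\|X_2-x\|$. So, given $X_1=x$, $W$ is the $k$th smallest of $n-1$ independent uniform variables, and has the Beta$(k,n-k)$ law. Hence
\[
\E_x\sqrt W=\frac{\Gamma(k+1/2)\,\Gamma(n)}{\Gamma(k)\,\Gamma(n+1/2)}=\frac{\gamma_n}{\gamma_k}\sqrt\eps,\qquad \E_xW^3=\frac{k(k+1)(k+2)}{n(n+1)(n+2)}\le6\eps^3.
\]
The first claim follows from (\ref{eqn:two}). Let $c_1$ be the diameter of $C$. For $r\le c_1$, the set $C\cap B_x(r)$ contains $x+(r/c_1)(C-x)$, so
\begin{equation}\label{eqn:mass}
F(B_x(r))\gtrsim r^d\qquad(x\in C,\ r\le c_1).
\end{equation}
As $R\le c_1$, this gives $T^2\lesssim W/\eps$ and the second claim. The third follows because $TR^p=(\eps/c_0)^{p/d}\,T^{1+2p/d}$.
\end{proof}

\noindent The next lemma is a standard form of Taylor's formula; compare \citet{Bojarski93}. It serves for both the nearest-neighbour bias and the wavelet approximation error.

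\begin{lemma}\label{lem:taylor}
Let $u\in W^{l,2}(C)$ with $1\le l\le m$, and let $P_x$ be its Taylor polynomial of degree $l-1$ at $x$. There is a function $M_u\ge0$ with $\|M_u\|_2\lesssim\|u\|_{l,2}$ such that, for almost all $x\in C$,
\[
A_r|u-P_x|(x)\le r^lM_u(x)\qquad\text{for all }0<r<\rho(x).
\]
\end{lemma}

\begin{proof}
Put $H=\one_C\sum_{|\alpha|=l}|D^\alpha u|$. For smooth $u$, averaging Taylor's integral remainder over $B_x(r)$ gives
\[
A_r|u-P_x|(x)\lesssim r^l\int_0^1A_{\tau r}H(x)\diff\tau.
\]
Both sides, as elements of $L_2(C\cap\{\rho>r\})$, depend continuously on $u\in W^{l,2}(C)$. By density the inequality holds for any $u$, at almost all $x$, for all rational $r<\rho(x)$. The left side is continuous in $r$. So a constant multiple of $\sup_rA_rH$ serves as $M_u$, by \textbf{F2}.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:coef}}

\textbf{Bias:} Conditioning on $X_1$ gives $\E S_n(\phi)=\int\phi b$. By Lemma \ref{lem:beta}, $b\lesssim1$ and
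\begin{equation}\label{eqn:exact}
b(x)-\gamma_ng(x)=\gamma_k\,\E_x\Big(T\,g(x)\big(g(x)-\sqrt{\bar f}\big)\Big).
\end{equation}
Now use (\ref{eqn:gamma}) and the inequality $u|u-v|\le|u^2-v^2|$ for $u,v\ge0$.

\ppn\textbf{Variance:} Treating positive and negative parts separately, we may assume $\phi\ge0$. Fix $t>0$ and define $r$ by $c_0r^d=\eps t^2$. Then $T_i>t$ exactly when $B_{X_i}(r)$ contains fewer than $k$ other observations, and any ball of radius $r$ has probability at most $\theta=a_2\eps t^2$. Put $Y_i=\phi(X_i)\one\{T_i>t\}$ and $D=\{\|X_1-X_2\|\le2r\}$.

\ppn Let $x,y\in C$ with $\|x-y\|>2r$. Draw an extra observation $X_0$, and let $N$ and $N'$ be the numbers of the $n-1$ points $X_0,X_3,\ldots,X_n$ in the disjoint balls $B_x(r)$ and $B_y(r)$. Then
\begin{align*}
(1-2\theta)\,\P(T_1>t,\,T_2>t\mid X_1=x,X_2=y)&\le\P(N<k,\,N'<k)\\
&\le\P(N<k)\,\P(N'<k)=\P_x(T>t)\,\P_y(T>t).
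\end{align*}
The first inequality holds because $X_0$ misses both balls with probability at least $1-2\theta$. The second is \textbf{F1}: given $N$, the count $N'$ is binomial with $n-1-N$ trials and a fixed success probability, so $\P(N'<k\mid N)$ is non-decreasing in $N$.

\ppn Integrating against $\phi(x)\phi(y)f(x)f(y)$ gives $(1-2\theta)\E(Y_1Y_2\one_{D^c})\le(\E Y_1)^2$. With $2Y_1Y_2\le Y_1^2+Y_2^2$ and symmetry, it follows that
\[
\cov(Y_1,Y_2)\le\E\big(Y_1Y_2(2\theta+\one_D)\big)\le\E\big(Y_1^2(2\theta+\one_D)\big)\le(2+2^d)\,\theta\,\E Y_1^2.
\]
The last step is \textbf{F1} again. Given all observations but $X_2$, $Y_1^2$ is non-decreasing and $\one_D$ is non-increasing in $\|X_1-X_2\|$, and $D$ has probability at most $2^d\theta$.

\ppn By Lemma \ref{lem:beta} and Markov's inequality, $\E Y_1^2\lesssim(1+t)^{-6}\|\phi\|_2^2$. Since $Z_t$ is the mean of the $Y_i$ and $n^{-1}\le\eps$,
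\[
\var Z_t\le\big(n^{-1}+(2+2^d)\theta\big)\E Y_1^2\lesssim\eps\,(1+t)^{-4}\|\phi\|_2^2.
\]
Minkowski's inequality applied to (\ref{eqn:two}) gives $\sqrt{\var S_n(\phi)}\le\gamma_k\int_0^\infty\sqrt{\var Z_t}\diff t\lesssim\sqrt\eps\,\|\phi\|_2$. \qed

\subsection*{Proof of Proposition \ref{prop:point}}

Take $\phi=K_{J+1}(x,\cdot)$ in Proposition \ref{prop:coef}. This shows that $\E\hat g_J=K_{J+1}b$, and with (\ref{eqn:K}) it gives $(i)$.

\ppn The average of an affine function over a ball is its value at the centre. So, for almost all $y\in C$ and given $X_1=y$, Lemma \ref{lem:taylor} with $l=s$ gives $|f(y)-\bar f|\le R^sM_f(y)$ when $R<\rho(y)$. When $R\ge\rho(y)$, we have $|f(y)-\bar f|\le a_2(R/\rho(y))^p$ for any $p\ge0$. Proposition \ref{prop:coef}$(i)$ and Lemma \ref{lem:beta} yield
\begin{equation}\label{eqn:b}
|b(y)-g(y)|\lesssim n^{-1}+\eps^{s/d}M_f(y)+\eps^{p/d}\rho(y)^{-p}\qquad(0\le p\le2d).
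\end{equation}
Let $x\in C\cap\Omega_J$ and take $p=d/2$. The ball $B_x(h)$ lies in $C\cap\{\rho>h\}$, and $n^{-1}\lesssim(\eps/h^d)^{1/2}$. So, by (\ref{eqn:K}),
\[
|K_{J+1}(b-g)(x)|\lesssim\eps^{s/d}A_hM_f(x)+(\eps/h^d)^{1/2}.
\]
Next, $K_{J+1}$ reproduces polynomials of degree less than $m$. By (\ref{eqn:K}) and Lemma \ref{lem:taylor} with $u=g$ and $l=m$,
\[
|K_{J+1}g(x)-g(x)|=|K_{J+1}(g-P_x)(x)|\lesssim h^mM_g(x)
\]
for almost all such $x$. By \textbf{F3}, this proves $(ii)$ with $M=A_hM_f+M_g$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

Both $\hat g_J$ and $g$ vanish on $\Omega_J\setminus C$. Integrating squared bias plus variance over $C\cap\Omega_J$ gives
\[
\E\|\hat g_J-g\|_{L_2(\Omega_J)}^2\lesssim h^{2m}+\eps^{2s/d}+\eps/h^d.
\]
This is (\ref{eqn:inner}) if $m\ge2$. It gives (\ref{eqn:inner}) for $m=1$ too, because $\eps^{2s/d}\le\eps^{2/d}\le h^2+\eps/h^d$ (consider $\eps\le h^d$ and $\eps>h^d$ in turn). For the same reason, the right-hand side is always $\lesssim h+\eps/h^d$. Since $C$ is convex, the belt $\R^d\setminus\Omega_J$ has volume $\lesssim h$. By Proposition \ref{prop:point}$(i)$ it contributes $\lesssim h(1+\eps/h^d)$, and (\ref{eqn:global}) follows.

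\ppn Finally, $(k/n)^{4/d}\le n^{-2/d}+k^2/n$ (consider $k\le\sqrt n$ and $k>\sqrt n$). The last term of (\ref{eqn:AGP}) equals $\kappa_3\gamma_k^2k^22^{dJ}/n$, with $\gamma_k\ge1$. So the right-hand side of (\ref{eqn:inner}) is bounded by that of (\ref{eqn:AGP}), for suitable constants. \qed

\subsection*{Proof of Theorem \ref{thm:f}}

Fix $x$ within distance $h$ of $C$; elsewhere $\hat g_J=f=0$. The number $N$ of observations in $B_x(2h)$ is binomial, with mean $\lambda\asymp nh^d\asymp n^{2m/(2m+d)}$ by (\ref{eqn:mass}).

\ppn We use a classical packing argument \citep[see][Chapter 2]{Biau15}. As $k=1$, the balls $B_{X_i}(R_i/2)$ have disjoint interiors. If $N\ge2$, those centred in $B_x(2h)$ have $R_i\le4h$ and lie in $B_x(4h)$, so the corresponding $V_i$ have sum $\lesssim h^d$. By (\ref{eqn:K}) and the Cauchy--Schwarz inequality, $|\hat g_J(x)|\lesssim(N/(nh^d))^{1/2}$.

\ppn Thus $|\hat g_J(x)+g(x)|\lesssim1$ on the event $\{2\le N\le2\lambda\}$. By Chernoff's bounds its complement has probability $O(e^{-\lambda/3})$, and always $|\hat g_J(x)|\lesssim\sqrt n\,h^{-d}=O(n^{3/2})$. Hence
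\[
\E\big(\hat g_J^2(x)-f(x)\big)^2\lesssim\E\big(\hat g_J(x)-g(x)\big)^2+O(n^6e^{-\lambda/3}).
\]
The last term decays faster than any power of $n$, uniformly in $x$ and $f$. Integrate and apply Theorem \ref{thm:main}. \qed

\subsection*{Proof of Proposition \ref{prop:proj}}

Put $\delta=\eps^{1/d}$ and $w=\one_C\min(1,\delta^2/\rho^2)$. Taking $p=0$ and $p=2$ in (\ref{eqn:b}) gives $|b-g|\lesssim\delta(\one_C+M_f)+w$.

\ppn Let $e_1,\ldots,e_d$ be the coordinate vectors. If $y\in C$ and $\rho(y)<t$, then by convexity one of the $2d$ points $y\pm\sqrt d\,te_i$ lies outside $C$. Each of these $2d$ conditions confines $y$ to a length at most $\sqrt d\,t$ on every line parallel to $e_i$. So $C\cap\{\rho<t\}$ meets any ball of radius $r$ in volume $\lesssim tr^{d-1}$, and the integral of $w$ over that ball is $\lesssim r^{d-1}\int_0^1\delta u^{-1/2}\diff u=2\delta r^{d-1}$. Taking $r=h$ and $r=c_1$ gives
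\[
\|A_hw\|_2^2\le\|A_hw\|_\infty\|w\|_1\lesssim\delta^2/h.
\]
By (\ref{eqn:K}), $\|K_{J+1}(b-g)\|_2^2\lesssim\delta^2/h$. Adding the integrated variance proves (\ref{eqn:proj}).

\ppn It remains to absorb $\delta^2/h$ in the right-hand side of (\ref{eqn:AGP}). Note that $(\delta/h)^d=\eps/h^d$. If $\delta>h$, then $\delta^2/h\le(\delta/h)^d$. If $\delta\le h$, then $\delta^2/h=h(\delta/h)^2$ is $\lesssim(\delta/h)^d$ for $d\le2$, and is at most $h^2+(\delta/h)^d$ for $d\le4$. \qed

\subsection*{Proof of Proposition \ref{prop:false}}

$(i)$ The first inequality holds because $K_{J+1}$ is the orthogonal projection onto a space containing $\hat g_J$. Now $K_{J+1}g$ is a combination of the functions $\varphi(2^{J+1}\cdot-z)$ with coefficients bounded by $\sqrt{a_2}\|\varphi\|_1$. By uniform continuity there is $\eta>0$, independent of $J$ and $f$, such that a shift by $v=\eta he_1$ changes $K_{J+1}g$ by at most $\sqrt{a_1}/2$. The same shift changes $g$ by at least $\sqrt{a_1}$ on $\{x\in C:x+v\notin C\}$, a set of volume $\gtrsim h$. So $u=g-K_{J+1}g$ satisfies $2\|u\|_2\ge\|u(\cdot+v)-u\|_2\gtrsim\sqrt h$.

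\ppn $(ii)$ A fraction $\tau\in\{1/3,2/3\}$ of the dyadic cell containing $1/3$ lies in $C$, and $K_{J+1}g=\tau\sqrt3$ on that cell. Hence $\|K_{J+1}g-g\|_{L_2(C)}^2=3\tau(1-\tau)^2h\ge2h/9$. By (\ref{eqn:proj}), $\E\|\hat g_J-K_{J+1}g\|_2^2=O(h^2)$, and the triangle inequality gives the first claim. The second follows because $\hat g_J\ge0$, so that $|\hat g_J^2-f|\ge\sqrt3\,|\hat g_J-g|$ on $C$.

\ppn $(iii)$ Here $\bar f\le1$, so (\ref{eqn:exact}) gives $b(y)-1\ge\E_y\big(T(1-\sqrt{\bar f})\big)\ge0$ on $C$. Define $r$ by $c_0r^d=1/(2n)$. By the union bound, $\P_y(R>r)\ge1/2$. If $R>r$ and $\rho(y)<r/2$, then $T^2>1/2$ and at least a fixed fraction of $B_y(R)$ lies outside $C$. Thus $b-1\gtrsim1$ on $C\cap\{\rho<r/2\}$. On each dyadic cell, $\E\hat g_J$ is the average of $b$. Since $r\asymp h^{1+2/d}=o(h)$, the bias is $\gtrsim r/h$ on the cells of $C$ adjacent to $\partial C$. These have total volume $\gtrsim h$, so the risk is $\gtrsim r^2/h\asymp h^{1+4/d}$. \qed

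\end{document}
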